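\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ham}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\bX}{\overline X}
\newcommand{\tX}{\widetilde{\overline X}}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Maximum Principle\\ for McKean--Vlasov SPDEs}
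\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Chen and Stannat for
semilinear McKean--Vlasov stochastic evolution equations on a Hilbert space.
As in their theorem, the coefficients and their derivatives are bounded and
Lipschitz, the control set need not be convex, the control may enter the
diffusion, and the filtration is general. We place the spike variation on an
event of small probability. H\"older's inequality then replaces the refined
estimates of the mean-field terms, and an exact formula for the increment of
the cost replaces the second variational equation. The proof does not use the
second Lions derivative $\partial_\mu^2$ of the coefficients, which need not
exist.
\end{abstract}

\noindent{\bf 2010 Mathematics Subject Classification.} 93E20, 60H15

\medskip
\noindent{\bf Key Words:} maximum principle, McKean--Vlasov equation,
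stochastic evolution equation, spike variation, transposition solution

\section{Introduction}

The subject of this paper is the controlled evolution equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=\big[AX(t)+a(t,X(t),\cL(X(t)),u(t))\big]dt
      +b(t,X(t),\cL(X(t)),u(t))\,dW(t),\\
X(0)=\xi\in L^2_{\cF_0}(\Omega;H),
\end{cases}
\end{equation}
on $[0,T]$, with the cost
\begin{equation}\label{cost}
\cJ(u(\cdot))=\E\Big[\int_0^T f(t,X(t),\cL(X(t)),u(t))\,dt
 +h(X(T),\cL(X(T)))\Big].
\end{equation}
Here $\cL(X)$ is the law of $X$, and $A$ generates a $C_0$-semigroup
$S(\cdot)$ on a separable real Hilbert space $H$. The noise $W$ is a
cylindrical $\mathbb F$-Wiener process on a second such space
$\widetilde H\ne\{0\}$, defined on $(\Omega,\cF,\mathbb F,\Prob)$. The
filtration $\mathbb F=(\cF_t)$ satisfies the usual conditions and may be larger
than the one generated by $W$. We write $\cU[0,T]$ for the set of adapted
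processes with values in a separable metric space $U$.

\medskip\noindent
{\bf Problem (S).} Minimize $\cJ$ over $\cU[0,T]$.

\medskip\noindent
A minimizer $\bar u$ together with its state $\bX$ is an \emph{optimal pair}.

Equations such as \eqref{state} describe one member of a large population with
mean-field interaction \cite{CD}. When $U$ is not convex and $b$ depends on the
control, the necessary condition for optimality involves a second adjoint
process, introduced by Peng \cite{Peng}. His principle was extended to
evolution equations without law dependence in \cite{DM,FHT,LZ14,LZ21}, and to
finite-dimensional McKean--Vlasov equations by Buckdahn, Li and Ma \cite{BLM}.
Chen and Stannat \cite[Theorem 2.1]{CS} obtained it for \eqref{state}, assuming
that $a,b,f,h$ and their first and second derivatives are bounded and
Lipschitz. Theirs is the only proof in this generality that we know of. We give
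a shorter one, which treats the three main obstacles differently.

The first obstacle is the dependence on the law. A spike of length $\e$ moves
the state by an amount $Z$ of order $\sqrt\e$. Terms containing a factor such
as $\E[b_\mu Z]$ are therefore, at first sight, as large as those that make up
the maximum principle. In \cite{BLM} a refined estimate shows that they are
negligible, and \cite[Proposition 3.2]{CS} uses a family of auxiliary backward
equations for the same purpose. Spille and Stannat \cite{SS1} instead dualize
these terms, in finite dimensions, by a third adjoint equation. Their method
also covers common noise \cite{SS2}, which we do not consider.

We change the control only on an event $B$ of probability $\beta$. The
variational process then vanishes outside $B$, so by H\"older's inequality its
$L^1$ norm is at most $C\beta\sqrt\e$. The unwanted terms contribute at most
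$C\beta^{5/4}\e+o(\e)$ to the cost. Since the exponent exceeds $1$, this error
disappears when we cut $\Omega$ into many small events and add up. Spikes
supported on an event are routine; the point here is to let its probability
tend to zero. The closest idea we know is that of H\"ofer and Soner \cite{HS}.
They let a control deviate with small probability, on an enlarged space, to
show that mean-field optimizers are equilibria of an associated game.

The second obstacle is the expansion of the state up to an error $o(\e)$, which
needs a second variational equation and occupies much of \cite[Section 3]{CS}.
We avoid it by testing the first adjoint equation against the true difference
of the two states. This gives an exact formula for the increment of the cost,
in which a first-order approximation of the state suffices. Increment formulas
go back to Rozonoer \cite{Roz} in deterministic control. For stochastic
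versions in finite dimensions see Mou and Yong \cite{MY} and, by way of random
fields, Ma, Meng and Tang \cite{MMT}.

The third obstacle is that the martingale part $Q$ of the second adjoint
equation exists only in a relaxed sense. We start the variational process at
the end of the spike, where its equation is homogeneous, so $Q$ never appears.
This device, and the limit in Lemma \ref{lem:P}, are adapted from Du and Meng
\cite[Section 3.2]{DM}.

In summary, the proof needs one linear variational equation, Taylor's formula,
Gronwall's inequality and the definitions of the two adjoint processes. It uses
none of the lemmas or estimates of \cite{CS} and no earlier maximum principle.
It also works under the weaker Assumption {\bf (A$'$)} below, in which
$\partial_\mu^2$ need not exist.

Section 2 states the assumptions and the theorem. Section 3 contains the
estimates for the perturbed state, and Section 4 draws one identity from each
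adjoint equation. The theorem is proved in Section 5, and Section 6 gives an
example.

\section{Mathematical setting and main result}

Let $\cL_2^0$ be the space of Hilbert--Schmidt operators from $\widetilde H$ to
$H$. Fix an orthonormal basis $(e_i)$ of $\widetilde H$, and let $W_i$ be the
corresponding real Brownian motions. We write $|\cdot|$ for Hilbert and
operator norms, and $\|\eta\|_k=(\E|\eta|^k)^{1/k}$. Adapted processes are
taken progressively measurable, measurability of operator-valued maps refers to
the strong operator topology, and forward equations are understood in the mild
sense.

For $2\le k\le8$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{bdg}
\Big\|\int_r^s w\,dW\Big\|_k^2\le C\int_r^s\|w(\rho)\|_k^2\,d\rho
\end{equation}
for adapted $\cL_2^0$-valued $w$; see \cite[Chapter 4]{DZ}. Applying this to
$S(s-\cdot)w$, we find that a solution of
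\begin{equation}\label{test}
dz=(Az+v)\,ds+w\,dW
\end{equation}
satisfies, for $0\le r\le s\le T$,
\begin{equation}\label{basic}
\|z(s)\|_k^2\le C\Big(\|z(r)\|_k^2
 +\int_r^s\big(\|v(\rho)\|_k^2+\|w(\rho)\|_k^2\big)d\rho\Big).
\end{equation}

\subsection{Lions Derivative in Infinite Dimension}

Let $\mathcal P_2(H)$ be the space of laws with finite second moment. Its
Wasserstein distance satisfies
$\mathcal W_2(\cL(\eta),\cL(\eta'))\le\|\eta-\eta'\|_2$. A map $\f$ from
$\mathcal P_2(H)$ to a Banach space $E$ has the Lions derivative
$\f_\mu(\mu)(y)\in\cL(H;E)$ if its lift $\eta\mapsto\f(\cL(\eta))$ has the
Fr\'echet derivative
\[
V\mapsto\E\big[\f_\mu(\cL(\eta))(\eta)V\big]\qquad\text{on }L^2(\Omega;H).
\]
This representation is all we need from the notion used in
\cite[Section 2.1]{CS}. If $\f_\mu$ is bounded, integration along a segment
gives
\begin{equation}\label{L1}
|\f(\cL(\eta))-\f(\cL(\eta'))|\le C\|\eta-\eta'\|_1 .
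\end{equation}
It matters that the norm on the right is that of $L^1$. We write $\f_{y\mu}$
for the derivative of $\f_\mu(\mu)(y)$ in $y$.

\subsection{Mathematical Setting}

The coefficients $a,b,f,h$ take values in $H,\cL_2^0,\mathbb R,\mathbb R$,
respectively. They and their derivatives are jointly measurable. All bounds and
Lipschitz constants are understood to be uniform in $(t,u)$, as the estimates
of \cite{CS} also require. The hypothesis of \cite{CS} is the following.

\medskip\noindent
{\bf (A)} Each $\f\in\{a,b,f,h\}$ is of class $C_b^{2,2}$ in $(x,\mu)$: the map
$\f$ and all its first and second derivatives, including $\f_{y\mu}$,
$\partial_\mu\f_x$ and $\partial_\mu^2\f$, exist and are bounded and Lipschitz.

\medskip\noindent
We use only this part of it.

\medskip\noindent
{\bf (A$'$)} For each $\f\in\{a,b,f,h\}$:
\begin{itemize}
\item[(i)] $\f,\f_x,\f_{xx},\f_\mu,\f_{y\mu}$ exist, are bounded, and are
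Lipschitz in $(x,\mu,y)$;
\item[(ii)] $|\f_x(t,x,\cL(\eta),u)-\f_x(t,x,\cL(\eta'),u)|
\le C\|\eta-\eta'\|_1$ for $\eta,\eta'\in L^2(\Omega;H)$.
\end{itemize}
By \eqref{L1} applied to $\f_x$, {\bf (A)} implies {\bf (A$'$)}. We assume
{\bf (A$'$)} from now on. Picard iteration then gives a unique solution of
\eqref{state} for every control.

Fix an optimal pair $(\bX,\bar u)$. We write $\f(s)$, $\f_x(s)$,
$\f_\mu(s)(y)$, and so on, for values at $(s,\bX(s),\cL(\bX(s)),\bar u(s))$.
For $\f=h$ the time is always $s=T$. Given $u(\cdot)\in\cU[0,T]$, put
\[
\delta\f(s)=\f(s,\bX(s),\cL(\bX(s)),u(s))-\f(s).
\]
A tilde denotes the copy of a random object on a second copy of
$(\Omega,\cF,\Prob)$, and $\tE$ is the expectation on that space. For an
$H$-valued random variable $V$ we abbreviate
\begin{align*}
\f'(s)V&=\f_x(s)V+\tE\big[\f_\mu(s)(\tX(s))\widetilde V\big],\\
\f''(s)[V]&=\f_{xx}(s)[V,V]
 +\tE\big[\f_{y\mu}(s)(\tX(s))[\widetilde V,\widetilde V]\big].
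\end{align*}
Since the derivatives are bounded,
\begin{equation}\label{forms}
\|\f'(s)V\|_2\le C\|V\|_2,\qquad
\|\f''(s)[V]-\f''(s)[V']\|_2\le C\|V-V'\|_4\big(\|V\|_4+\|V'\|_4\big).
\end{equation}

\subsection{Main Result}

The Hamiltonian is
\[
\Ham(t,x,\mu,u,p,q)=\la p,a(t,x,\mu,u)\ra+\la q,b(t,x,\mu,u)\ra-f(t,x,\mu,u).
\]
The abbreviations above apply to $\Ham$, evaluated at the adjoint pair
$(p(s),q(s))$. The adjoint equations are those of \cite{CS}. The first is
\begin{equation}\label{ad1}
\begin{cases}
dp=-(A^*p+G)\,ds+q\,dW,\qquad
 G(s)=\Ham_x(s)+\tE\big[\widetilde\Ham_\mu(s)(\bX(s))\big],\\
p(T)=-h_x(T)-\tE\big[\tilde h_\mu(T)(\bX(T))\big].
\end{cases}
\end{equation}
With $F(s)=\Ham_{xx}(s)+\tE[\widetilde\Ham_{y\mu}(s)(\bX(s))]$, the second is
\begin{equation}\label{ad2}
\begin{cases}
dP=-\big\{(A+a_x)^*P+P(A+a_x)+b_x^*Pb_x+b_x^*Q+Qb_x+F\big\}ds+Q\,dW,\\
P(T)=-h_{xx}(T)-\tE\big[\tilde h_{y\mu}(T)(\bX(T))\big].
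\end{cases}
\end{equation}
The notions of solution are recalled in Section \ref{sec:adj}.

\begin{theorem}\label{main}
Assume {\bf (A)}, or only {\bf (A$'$)}. Let $(\bX,\bar u)$ be an optimal pair,
$(p,q)$ the transposition solution of \eqref{ad1}, and
$(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ the relaxed transposition solution of
\eqref{ad2}. Let $u(\cdot)\in\cU[0,T]$; in particular, $u(\cdot)$ may be any
constant $u\in U$. Then for a.e.\ $t\in[0,T]$, almost surely,
\begin{align*}
0\le{}&\Ham\big(t,\bX(t),\cL(\bX(t)),\bar u(t),p(t),q(t)\big)
 -\Ham\big(t,\bX(t),\cL(\bX(t)),u(t),p(t),q(t)\big)\\
&-\tfrac12\big\la P(t)\delta b(t),\delta b(t)\big\ra_{\cL_2^0}.
\end{align*}
\end{theorem}

Under {\bf (A)} and for constant $u$, this is \cite[Theorem 2.1]{CS}. (The last
argument of $\Ham$ is misprinted there as $P(t)$.)

\section{The Variational Equation}\label{sec:var}

Fix $u(\cdot)\in\cU[0,T]$. The process $\delta b$ is bounded, and
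$\delta\Ham=\la p,\delta a\ra+\la q,\delta b\ra-\delta f$ is integrable on
$(0,T)\times\Omega$. By the Lebesgue differentiation theorem for Bochner
integrals, almost every $t\in(0,T)$ satisfies $\|\delta\Ham(t)\|_1<\infty$ and
\begin{equation}\label{leb}
\int_t^{t+\e}\big(\|\delta b(s)-\delta b(t)\|_4^2
 +\|\delta\Ham(s)-\delta\Ham(t)\|_1\big)ds=o(\e).
\end{equation}
Fix such a $t$ and an event $B\in\cF_t$. Put $\beta=\Prob(B)$ and
$\tau=t+\e<T$, and define the admissible control
\[
u^\e=\begin{cases}u&\text{on }(t,\tau]\times B,\\
\bar u&\text{elsewhere.}\end{cases}
\]
Throughout, \emph{$C$ does not depend on $\e$, $s$ or $B$}. The symbol
$o(\cdot)$ refers to $\e\downarrow0$ with $u(\cdot),t,B$ fixed, and is uniform
in $s$.

Let $X^\e$ be the state of $u^\e$, and set
\begin{gather*}
Z=X^\e-\bX,\qquad
\Delta\f(s)=\f(s,X^\e(s),\cL(X^\e(s)),u^\e(s))-\f(s),\\
R_\f(s)=\Delta\f(s)-\f'(s)Z(s).
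\end{gather*}
Then $Z$ solves \eqref{test} with $Z(0)=0$, $v=\Delta a$ and $w=\Delta b$. As
$a$ and $b$ are bounded, so is $s\mapsto\|Z(s)\|_8$. By uniqueness, $Z=0$ on
$[0,t]$.

Our only variational equation starts at the end of the spike:
\begin{equation}\label{var}
\begin{cases}
dY=(A+a_x(s))Y\,ds+b_x(s)Y\,dW,\qquad s\in(\tau,T],\\
Y(\tau)=\int_t^\tau\sigma\,dW,\qquad \sigma:=\one_B\,\delta b(t).
\end{cases}
\end{equation}
We begin with Taylor's formula, suppressing the argument $s$.

\begin{lemma}\label{lem:taylor}
For $\f=a,b,f$ and all $s$,
\begin{equation}\label{T0}
|\Delta\f-\one_{(t,\tau]}\one_B\,\delta\f|\le C(|Z|+\|Z\|_1).
\end{equation}
For $\f=a,b,f$ and $s>\tau$, and also for $\f=h$,
\begin{align}
|\Delta\f-\f_xZ|&\le C(|Z|^2+\|Z\|_1),\label{T1}\\
\|R_\f-\tfrac12\f''[Z]\|_2&\le C(\|Z\|_6^3+\|Z\|_1\|Z\|_2).\label{T2}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{T0} compares two values of $\f$ with the same control
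$u^\e$, so \eqref{T0} follows from \eqref{L1} and the bound on $\f_x$. After
time $\tau$ both controls equal $\bar u$. Hence \eqref{T1} follows from
\eqref{L1} and the bound on $\f_{xx}$.

For \eqref{T2}, put $X_\theta=\bX+\theta Z$ and $\mu_\theta=\cL(X_\theta)$, and
omit the control. By the chain rule,
\[
\Delta\f=\int_0^1\Big(\f_x(X_\theta,\mu_\theta)Z
 +\tE\big[\f_\mu(X_\theta,\mu_\theta)(\widetilde X_\theta)\widetilde Z\big]
 \Big)d\theta .
\]
In $\f_x$, replace $\mu_\theta$ by $\mu_0$ using {\bf (A$'$)}(ii), and then
expand in $x$. In $\f_\mu$, replace $(X_\theta,\mu_\theta)$ by $(X_0,\mu_0)$
using the Lipschitz property, and then expand in $y$. With all unmarked
derivatives taken at $\theta=0$, this gives
\begin{align*}
\big|\f_x(X_\theta,\mu_\theta)Z-\f_xZ-\theta\f_{xx}[Z,Z]\big|
 &\le C(\|Z\|_1+|Z|^2)\,|Z|,\\
\big|\f_\mu(X_\theta,\mu_\theta)(\widetilde X_\theta)\widetilde Z
 -\f_\mu\widetilde Z-\theta\f_{y\mu}[\widetilde Z,\widetilde Z]\big|
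 &\le C(|Z|+\|Z\|_2+|\widetilde Z|^2)\,|\widetilde Z|.
\end{align*}
Apply $\tE$ to the second line and integrate both in $\theta$:
\[
|R_\f-\tfrac12\f''[Z]|
 \le C\big(|Z|^3+\|Z\|_3^3+(|Z|+\|Z\|_2)\|Z\|_1\big).
\]
Taking $L^2$ norms proves \eqref{T2}.
\end{proof}

The next estimates keep track of the probability $\beta$.

\begin{proposition}\label{prop:est}
For $s\in[0,T]$ and $k=4,8$,
\begin{equation}\label{Zk}
\|Z(s)\|_k\le C\beta^{1/k}\sqrt\e .
\end{equation}
For $s\in[\tau,T]$,
\begin{gather}
\|Y(s)\|_4\le C\beta^{1/4}\sqrt\e,\qquad
\|Y(s)\|_1\le C\beta\sqrt\e,\label{Yk}\\
\|Z(s)-Y(s)\|_4+\|Z(s)\|_1\le C\beta\sqrt\e+o(\sqrt\e).\label{ZY}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{basic} and \eqref{T0},
\[
\|Z(s)\|_k^2\le C\beta^{2/k}\e+C\int_0^s\|Z(r)\|_k^2\,dr,
\]
and Gronwall's inequality gives \eqref{Zk}. The first bound in \eqref{Yk}
follows in the same way, since $\|Y(\tau)\|_4\le C\beta^{1/4}\sqrt\e$ by
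\eqref{bdg}. As $B\in\cF_\tau$, the process $\one_{B^c}Y$ solves the linear
equation in \eqref{var} with initial value zero. Thus $Y$ vanishes outside
$B$, and H\"older's inequality gives
\[
\|Y(s)\|_1\le\beta^{3/4}\|Y(s)\|_4\le C\beta\sqrt\e .
\]

To prove \eqref{ZY}, we first compare $Z$ and $Y$ at time $\tau$:
\[
Z(\tau)-Y(\tau)=\int_t^\tau S(\tau-s)\Delta a(s)\,ds
 +\int_t^\tau\big[S(\tau-s)\Delta b(s)-\sigma\big]dW(s).
\]
The first integral is bounded by $C\e$. By \eqref{T0} and \eqref{Zk}, the
second integrand has $L^4$ norm at most
\[
C\sqrt\e+C\|\delta b(s)-\delta b(t)\|_4
 +\sup_{0\le r\le\e}\|(S(r)-I)\sigma\|_4 .
\]
The supremum tends to zero by strong continuity and dominated convergence,
since $\sigma$ is bounded in $\cL_2^0$. So \eqref{bdg} and \eqref{leb} give
$\|Z(\tau)-Y(\tau)\|_4=o(\sqrt\e)$.

On $[\tau,T]$ we have, by \eqref{Yk},
\begin{equation}\label{Z1}
\|Z\|_1\le\|Z-Y\|_4+C\beta\sqrt\e .
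\end{equation}
Together with \eqref{T1} and $\|Z\|_8^2\le C\e$, this shows that for $\f=a,b$
and $s>\tau$,
\[
\|\Delta\f-\f_xY\|_4\le C\big(\|Z-Y\|_4+\e+\beta\sqrt\e\big).
\]
Now apply \eqref{basic} to $Z-Y$ on $[\tau,T]$. Gronwall's inequality gives
$\|Z-Y\|_4\le C\beta\sqrt\e+o(\sqrt\e)$, and \eqref{Z1} gives the same bound
for $\|Z\|_1$.
\end{proof}

\begin{corollary}\label{cor:R}
For $\f=a,b,f$ we have $R_\f=0$ on $[0,t]$, and
\begin{align}
\|R_\f(s)-\one_B\,\delta\f(s)\|_2&\le C\sqrt\e,
 &&t<s\le\tau,\label{R1}\\
\|R_\f(s)-\tfrac12\f''(s)[Y(s)]\|_2&\le C\beta^{5/4}\e+o(\e),
 &&\tau<s\le T.\label{R2}
\end{align}
The bound \eqref{R2} also holds for $\f=h$.
\end{corollary}

\begin{proof}
The bound \eqref{R1} follows from \eqref{T0}, \eqref{forms} and \eqref{Zk}. By
\eqref{T2} and \eqref{forms}, the left side of \eqref{R2} is at most
\[
C\|Z\|_8^3+C\big(\|Z\|_1+\|Z-Y\|_4\big)\big(\|Z\|_4+\|Y\|_4\big).
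\]
By Proposition \ref{prop:est}, this is at most
$C\e^{3/2}+C\big(\beta\sqrt\e+o(\sqrt\e)\big)\beta^{1/4}\sqrt\e$.
\end{proof}

\section{Duality within the Transposition Solution Framework}\label{sec:adj}

\subsection{The first-order adjoint equation}

Let $\mathcal V$ be the Hilbert space of adapted $H\times\cL_2^0$-valued
processes that are square integrable on $(0,T)\times\Omega$. Transposition
solutions, in the sense of \cite[Chapter 4]{LZ21}, are defined by duality with
the forward equation \eqref{test}. We need only the test processes that start
from zero at time zero. For these, the definition says that
$(p,q)\in\mathcal V$ and
\[
\E\la p(T),z(T)\ra+\E\int_0^T\la G,z\ra\,ds
 =\E\int_0^T\big(\la p,v\ra+\la q,w\ra\big)ds
\]
whenever $(v,w)\in\mathcal V$ and $z$ solves \eqref{test} with $z(0)=0$. Here
$p(T)$ and $G$ are given by \eqref{ad1}. Exchanging the two copies of $\Omega$
by Fubini's theorem, we get
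\[
\E\la p(T),z(T)\ra=-\E\big[h'(T)z(T)\big],\qquad
\E\la G,z\ra=\E\big[\la p,a'z\ra+\la q,b'z\ra-f'z\big].
\]
The identity therefore reads
\begin{equation}\label{dual1}
\E\Big[h'(T)z(T)+\int_0^Tf'z\,ds\Big]
 =-\E\int_0^T\big(\la p,v-a'z\ra+\la q,w-b'z\ra\big)ds .
\end{equation}

\begin{remark}
Exactly one $(p,q)\in\mathcal V$ satisfies \eqref{dual1}, and this can be seen
directly. Let $K(v,w)=(a'z,b'z)$. By \eqref{basic} and \eqref{forms}, $K$ has
norm at most $C\lambda^{-1/2}$ for the equivalent norm on $\mathcal V$ with
weight $e^{-\lambda s}$. Taking $\lambda$ large shows that $I-K$ is invertible.
The left side of \eqref{dual1} is thus a bounded linear functional of
$(I-K)(v,w)$, and the Riesz theorem applies.
\end{remark}

\begin{proposition}\label{prop:incr}
The increment of the cost is exactly
\begin{equation}\label{incr}
\cJ(u^\e)-\cJ(\bar u)
 =\E R_h(T)+\E\int_0^T\big(R_f-\la p,R_a\ra-\la q,R_b\ra\big)ds .
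\end{equation}
\end{proposition}

\begin{proof}
The increment equals $\E\Delta h(T)+\E\int_0^T\Delta f\,ds$. Substitute
$\Delta\f=R_\f+\f'Z$ for $\f=h,f$, and use \eqref{dual1} with
$(z,v,w)=(Z,\Delta a,\Delta b)$.
\end{proof}

\subsection{The second-order adjoint equation}

In \eqref{ad2}, the operators $a_x$, $b_x$ and $P(T)$ are bounded, and
$|F|\le C(1+|p|+|q|)$ is square integrable. For such data L\"u and Zhang
\cite[Theorem 12.9]{LZ21} prove that there is a unique relaxed transposition
solution. We use two parts of its definition (see also
\cite[Definition 4.2]{CS}). Let $r\in[0,T)$ and $\eta\in L^4_{\cF_r}(\Omega;H)$.
\begin{itemize}
\item[(P1)] $P$ is an adapted process with values in the bounded operators on
$H$. The map $s\mapsto P(s)\eta$ is right-continuous from $[r,T)$ into
$L^{4/3}(\Omega;H)$, and $\|P(s)\eta\|_{4/3}\le C\|\eta\|_4$ with $C$
independent of $r,s,\eta$.
\item[(P2)] If $dy=(A+a_x)y\,ds+b_xy\,dW$ on $[r,T]$ and $y(r)=\eta$, then
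\[
\E\la P(r)\eta,\eta\ra=\E\la P(T)y(T),y(T)\ra+\E\int_r^T\la Fy,y\ra\,ds .
\]
\end{itemize}
Property (P2) is the defining identity for test equations without forcing
terms, in which $Q^{(\cdot)}$ and $\widehat Q^{(\cdot)}$ do not occur. Applying
it to $Y$ and exchanging the two copies of $\Omega$ again, we obtain
\begin{equation}\label{dual2}
\E h''(T)[Y(T)]
 +\E\int_\tau^T\big(f''[Y]-\la p,a''[Y]\ra-\la q,b''[Y]\ra\big)ds
 =-\E\la P(\tau)Y(\tau),Y(\tau)\ra .
\end{equation}

\begin{remark}\label{rem:null}
The operator $P(s,\omega)$ is specified only for a.e.\ $(s,\omega)$, while
(P1) and (P2) refer to the right-continuous version of $P(\cdot)\eta$. Outside
one null set $N$ of times $s$, this version equals the pointwise product for
all $\eta\in L^4_{\cF_s}(\Omega;H)$. Indeed, choose $N$ so that this holds for
the constants in a countable dense subset of $H$. By right continuity,
$P(s)(\one_\Gamma\eta)=\one_\Gamma P(s)\eta$ for $\Gamma\in\cF_s$. The equality
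thus extends to simple $\eta$, and then to all $\eta$ by the bound in (P1).
From now on we take $t\notin N$ and let $\e\downarrow0$ through values with
$\tau\notin N$.
\end{remark}

\begin{lemma}\label{lem:P}
We have $\E|P(t)|<\infty$. For every bounded $\cF_t$-measurable
$\cL_2^0$-valued $\sigma$,
\[
I_\e(\sigma):=\frac1\e\,
 \E\Big\la P(\tau)\int_t^\tau\sigma\,dW,\int_t^\tau\sigma\,dW\Big\ra
 \longrightarrow\E\la P(t)\sigma,\sigma\ra_{\cL_2^0}
 \qquad\text{as }\e\downarrow0 .
\]
\end{lemma}

\begin{proof}
Take a dense sequence in the unit sphere of $H$, and let $\eta(\omega)$ be its
first term with $|P(t,\omega)\eta|\ge\frac12|P(t,\omega)|$. Then $\eta$ is
$\cF_t$-measurable, and $\E|P(t)|\le2\|P(t)\eta\|_{4/3}<\infty$.

Let $\sigma_n$ be $\sigma$ composed with the projection onto the span of
$e_1,\dots,e_n$. The variables $g_i=(W_i(\tau)-W_i(t))/\sqrt\e$ are independent
standard Gaussians, independent of $\cF_t$, and
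\[
I_\e(\sigma_n)=\sum_{i,j\le n}
 \E\big[g_ig_j\la P(\tau)\sigma e_i,\sigma e_j\ra\big].
\]
Replacing $P(\tau)$ by $P(t)$ changes each term by at most
$C\|P(\tau)\sigma e_i-P(t)\sigma e_i\|_{4/3}$, which tends to zero by (P1).
After the replacement the sum equals $\E\la P(t)\sigma_n,\sigma_n\ra$, by
independence. This proves the claim for $\sigma_n$. Finally, (P1) and
\eqref{bdg} give
\[
|I_\e(\sigma)-I_\e(\sigma_n)|\le C\|\sigma\|_4\|\sigma-\sigma_n\|_4 ,
\]
which tends to zero as $n\to\infty$, uniformly in $\e$. Also
$\E\la P(t)\sigma_n,\sigma_n\ra\to\E\la P(t)\sigma,\sigma\ra$ by dominated
convergence.
\end{proof}

\section{Proof of the Maximum Principle}

Let $t\in(0,T)\setminus N$ be as in Section \ref{sec:var}; almost every $t$
qualifies, and the choice does not involve $B$. The random variable
\[
\Theta=\delta\Ham(t)+\tfrac12\la P(t)\delta b(t),\delta b(t)\ra_{\cL_2^0}
\]
is integrable and $\cF_t$-measurable. We must show that $\Theta\le0$ almost
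surely.

Insert Corollary \ref{cor:R} into the increment formula \eqref{incr}, and put
\[
\kappa(s)=1+\|p(s)\|_2+\|q(s)\|_2,\qquad\text{so that }\kappa\in L^2(0,T).
\]
The interval $[0,t]$ contributes nothing. By \eqref{R1}, the interval
$(t,\tau]$ contributes $-\E\int_t^\tau\one_B\,\delta\Ham\,ds$, up to an error
of at most
\[
C\sqrt\e\int_t^\tau\kappa\,ds
 \le C\e\Big(\int_t^\tau\kappa^2\,ds\Big)^{1/2}=o(\e).
\]
By \eqref{R2}, the interval $(\tau,T]$ and the terminal term contribute one
half of the left side of \eqref{dual2}, up to an error of at most
$C\beta^{5/4}\e+o(\e)$. Since $\bar u$ is optimal,
\[
0\le\cJ(u^\e)-\cJ(\bar u)
 \le-\E\int_t^\tau\one_B\,\delta\Ham\,ds
 -\tfrac12\E\la P(\tau)Y(\tau),Y(\tau)\ra+C\beta^{5/4}\e+o(\e).
\]
Divide by $\e$ and let $\e\downarrow0$. By \eqref{leb} and Lemma \ref{lem:P}
with $\sigma=\one_B\,\delta b(t)$,
\begin{equation}\label{key}
\E[\one_B\Theta]\le C\,\Prob(B)^{5/4}\qquad\text{for every }B\in\cF_t,
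\end{equation}
where $C$ does not depend on $B$.

Since $t>0$, the quantiles of $W_1(t)$ divide $\Omega$ into events
$\Omega_1,\dots,\Omega_n\in\cF_t$ of probability $1/n$ each. Apply \eqref{key}
to $B=\Omega_i\cap\{\Theta>0\}$ and sum over $i$:
\[
\E[\Theta^+]\le Cn\cdot n^{-5/4}=Cn^{-1/4}.
\]
Letting $n\to\infty$ gives $\Theta\le0$ almost surely, which proves Theorem
\ref{main}. \qed

\section{Example}

We close with a stochastic heat equation that satisfies {\bf (A$'$)} but not
{\bf (A)}. Let $H=L^2(\mathcal O)$ for a bounded smooth domain $\mathcal O$,
let $A$ be the Dirichlet Laplacian, and let $U=\{0,1\}$. Fix
$g\in H\setminus\{0\}$, $\Sigma\in\cL_2^0$ and $c\in\mathbb R$, and put
$m(\mu)=\int\sin\la x,g\ra\,\mu(dx)$. Take
\[
a=m(\mu)\,|m(\mu)|\,g,\qquad b=u\Sigma,\qquad f=cu,\qquad h=\cos\la x,g\ra .
\]
The control switches the noise on at the price $c$. We have
\[
a_\mu(\mu)(y)z=2|m(\mu)|\cos\la y,g\ra\,\la g,z\ra\,g .
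\]
This derivative and its $y$-derivative are bounded and Lipschitz, so
{\bf (A$'$)} holds. On the other hand, $a_\mu$ is not differentiable in $\mu$
at the Dirac mass at $0$, so {\bf (A)} fails. Theorem \ref{main} with
$u(\cdot)=1-\bar u(\cdot)$ shows that any optimal control satisfies
\[
(2\bar u(t)-1)\big(\la q(t),\Sigma\ra-c\big)
 \ge\tfrac12\la P(t)\Sigma,\Sigma\ra
\]
almost surely, for a.e.\ $t$.

\end{document}
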